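\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\QED}{\hfill\ensuremath{\square}}

\begin{document}

\title{Every Kochen-Specker compatibility graph admits quantum contextuality with a faithful classical causal model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pearl and Cavalcanti showed that classical causal models need fine-tuning to reproduce non-disturbing violations of Bell or Kochen-Specker (KS) inequalities. For KS scenarios their proof supplements faithfulness with a symmetry assumption: at each value of the hidden variable, a measurement behaves in the same way in every slot of the experiment. Here we ask in which scenarios this assumption is needed, if only quantum phenomena, or only large violations, are at issue. Among scenarios specified by a compatibility graph, it is needed in all but the Bell scenarios. Every other such scenario has an open set of quantum phenomena that come arbitrarily close to the algebraic maximum of a KS inequality, and yet have faithful classical causal models invariant under all permutations of the slots. We also give an exact criterion for arbitrary scenarios. The proof rests on a general theorem: in a scenario that cannot be cut along a context, any finitely many contextual phenomena can be turned into one and the same contextual phenomenon by relabelling outcomes and adding noncontextual noise.
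\end{abstract}

\section{Introduction}\label{sec:intro}

Bell nonlocality~\cite{Bell} and Kochen-Specker (KS) contextuality~\cite{KS} have the same mathematical form. In both, the statistics of compatible measurements fail to be marginals of one joint distribution~\cite{Fine,AB}. The reasons to expect such a distribution are different, however. In a Bell test it follows from classical causal reasoning and the layout of the experiment, while in a KS test it is usually obtained by postulating noncontextual values.

The framework of causal models~\cite{Pearl} offers a common reason, the principle of \emph{faithfulness}: observed conditional independences should follow from the causal graph. Wood and Spekkens~\cite{WS} showed that this principle conflicts with bipartite Bell violations. Cavalcanti~\cite{Cav} extended the argument to contexts of two measurements, and Pearl and Cavalcanti~\cite{PC} to contexts of any size.

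In that framework an experiment has $n$ slots, each with a setting and an outcome. In a KS scenario one measurement can occupy different slots in different runs. It was pointed out in~\cite{PC} that faithfulness does not stop the response of a measurement from depending on its slot, and a symmetry assumption was added to exclude this. That observation leaves open how much the assumption is responsible for. It might be redundant in many scenarios. It might serve only to exclude post-quantum correlations, or small violations, or models that single out a preferred slot. In any of these cases, the causal argument against a classical explanation of quantum contextuality would largely survive without it.

Here we show that none of these is the case. Consider a scenario whose contexts are the cliques of a compatibility graph, as they are for projective measurements. Unless it is a Bell scenario in the sense of~\cite{PC}, it has quantum phenomena that are almost maximally contextual and have faithful classical causal models with no preferred slot. For arbitrary scenarios we find a necessary and sufficient condition for such phenomena to exist. The theorem of~\cite{PC} is not contradicted, provided its symmetry assumption is taken in the strong form used in its proof.

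The main difficulty is to find a phenomenon with two explanations at once. Contextual phenomena with a quantum model are easy to write down, and so are contextual phenomena with a classical causal model, but they generally violate unrelated inequalities, and mixing them need not preserve either model. We resolve this with a theorem about contextuality as a resource, which says exactly when several phenomena can be degraded into a common one that is still contextual.

The closest precedent we know for that theorem is anonymous nonlocality~\cite{VB,Liang}, where particular nonlocal correlations can be attributed to several different groups of parties. Other global features of the ordering of nonlocal resources are studied in~\cite{Wolfe}. Our classical models use the difference between sampling with and without replacement, familiar from finite exchangeability~\cite{DF}; exchangeability appears in a treatment of the KS theorem in~\cite{BY}. The chromatic number, which sets our threshold, also has a known role in conditions for state-independent contextuality~\cite{CKB,Frembs}.

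Section~\ref{sec:cms} recalls what we need about causal models, and Section~\ref{sec:framework} describes the scenarios and two notions of slot symmetry. The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:example}. Sections~\ref{sec:dilution} and~\ref{sec:proofs} contain the proofs, and Section~\ref{sec:conclusion} discusses consequences and limitations.

\section{Causal models}\label{sec:cms}

A \emph{classical causal model} for a distribution of observed variables consists of a directed acyclic graph (DAG) $\mc{G}$, whose nodes are those variables and finitely many discrete latent ones, and a joint distribution
\begin{equation}\label{eq:markov}
\prod_{V\in\mc{G}}\Pr(V\mid\Pa(V))
\end{equation}
with the required marginal. Here $\Pa(V)$ is the set of parents of $V$. We write $\An(\bm{V})$ for a set of nodes $\bm{V}$ together with its ancestors.

A path is \emph{blocked} by a set $\bm{Z}$ if it has an inner non-collider in $\bm{Z}$, or a collider that is outside $\bm{Z}$ and has no descendant in $\bm{Z}$. For disjoint sets, the \emph{d-separation} $(\bm{U}\ind\bm{V}\mid\bm{Z})_d$ holds if $\bm{Z}$ blocks all paths from $\bm{U}$ to $\bm{V}$. It implies the conditional independence $(\bm{U}\ind\bm{V}\mid\bm{Z})$.

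We also use an equivalent criterion~\cite{LDLL}. The \emph{moral graph} of a DAG is formed by joining all nodes with a common child and dropping directions. Then $(\bm{U}\ind\bm{V}\mid\bm{Z})_d$ holds iff every path from $\bm{U}$ to $\bm{V}$ in the moral graph of $\An(\bm{U}\cup\bm{V}\cup\bm{Z})$ meets $\bm{Z}$.

\begin{defin}[Faithfulness]\label{def:faithful}
A classical causal model is \emph{faithful} iff each conditional independence among its observed variables is a d-separation of its DAG.
\end{defin}

This is the notion used in~\cite{WS,Cav}, and the first clause of Definition~4 in~\cite{PC}. The second clause of that definition is the symmetry assumption, which we treat separately.

\section{Causal framework and slot symmetry}\label{sec:framework}

A \emph{scenario} is a finite set $\mc{M}$ of measurements with a family $\mc{C}$ of subsets, the \emph{contexts}, that contains the singletons and is closed under taking subsets. Its \emph{compatibility graph} $G$ joins two measurements that share a context, and $G[S]$ is the subgraph induced on $S\subseteq\mc{M}$. The scenario is \emph{graphical} if every clique of $G$ is a context. Joint measurability of projective measurements always gives a graphical scenario.

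The experiment has $n\geq\max_{c\in\mc{C}}|c|$ slots, with settings $\bm{X}=(X_1,\dots,X_n)$ and outcomes $\bm{A}=(A_1,\dots,A_n)$ in a finite set $\mc{O}$. Unused slots hold a trivial measurement $*$, whose outcome is a fixed element $0\in\mc{O}$. A \emph{test} is a tuple in $(\mc{M}\cup\{*\})^n$ whose nontrivial entries are distinct and form a context. Tests are drawn from a fixed distribution that is positive on every test and invariant under permutations of the slots.

In~\cite{PC}, $n=\max_{c}|c|$, and a \emph{Bell scenario} is one whose measurements can be shared out among $n$ parties so that each padded context has one measurement per party. This says that the chromatic number satisfies $\chi(G)\leq n$. All other scenarios are \emph{KS scenarios}.

\begin{defin}[Phenomenon]
A \emph{phenomenon} $P$ is a family of probability distributions $P_c$ on $\mc{O}^c$, $c\in\mc{C}$, such that $P_d$ is the marginal of $P_c$ whenever $d\subseteq c$. In any test of the context $c$, the outcomes have distribution $P_c$.
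\end{defin}

Our phenomena thus satisfy no-disturbance, in particular $(A_i\ind\bm{X}_{\setminus i}\mid X_i)$, and nothing observable depends on the order of the slots. They form a polytope in the affine space $\mc{A}$ of real, normalised, marginally consistent families. Open sets are taken relative to $\mc{A}$.

An \emph{assignment} is a function $\mc{M}\to\mc{O}$. A phenomenon is \emph{noncontextual} if the $P_c$ are marginals of a distribution on assignments, and \emph{contextual} otherwise. It is \emph{contextual on} $S\subseteq\mc{M}$ if its restriction to the contexts inside $S$ is contextual. It is \emph{quantum} if it arises from a finite-dimensional state and projective measurements that commute within each context.

To quantify contextuality, let $c_1,\dots,c_k$ be the maximal contexts. Suppose that no assignment satisfies all of the events $E_j\subseteq\mc{O}^{c_j}$. Then noncontextual phenomena obey the KS inequality~\cite{AH}
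\begin{equation}\label{eq:logical}
\sum_{j=1}^k P_{c_j}(E_j)\leq k-1 .
\end{equation}
We call $P$ \emph{$\varepsilon$-maximally contextual} if the sum exceeds $k-\varepsilon$ for some such events. Any noncontextual component of $P$ then has weight below $\varepsilon$, so its contextual fraction~\cite{ABM} exceeds $1-\varepsilon$.

A causal model is \emph{canonical} if its DAG has two latent nodes $\Omega,\Lambda$ and the arrows
\begin{equation}\label{eq:canonical}
\Omega\to X_i\to A_i\leftarrow\Lambda,\qquad i=1,\dots,n .
\end{equation}
Such a model can share the slot symmetry of a phenomenon in two senses.

\begin{defin}[Slot symmetry]\label{def:sym}
A canonical model is \emph{covariant} iff the permutations $\pi$ of the slots act on the values $\lambda$ of $\Lambda$ so that $\Pr(\pi\lambda)=\Pr(\lambda)$ and
\[
\Pr(A_{\pi(i)}=a\mid X_{\pi(i)}=m,\pi\lambda)=\Pr(A_i=a\mid X_i=m,\lambda).
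\]
It is \emph{pointwise symmetric} iff this holds with $\pi\lambda=\lambda$ for all $\pi$ and $\lambda$.
\end{defin}

Covariance says that the model has no preferred slot. It parallels the treatment of time symmetry in~\cite{LP,CL}, where an operational exchange may be accompanied by a bijection of the ontic states. Step~5 of the proof in~\cite{PC} uses pointwise symmetry.

\begin{defin}[Urn model]
An \emph{urn model} for $P$ is a random tuple of assignments $(f_1,\dots,f_n)$, with a permutation-invariant distribution, such that $A_i=f_i(x_i)$ reproduces $P$ in every test $x$. Here $f_i(*)=0$.
\end{defin}

One can picture $n$ balls, each carrying an assignment, from which the slots draw without replacement. An urn model is a covariant canonical model, with $\Lambda=(f_1,\dots,f_n)$ and $\Omega$ the choice of test. All slots follow the same rule. No-disturbance and slot symmetry hold whatever the urn contains, so neither depends on tuning its contents.

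\section{Main results}\label{sec:main}

\begin{thm}\label{thm:main}
Consider a graphical scenario with $n$ slots.
\begin{enumerate}
\item[(a)] If $\chi(G)\leq n$, every phenomenon with a faithful classical causal model is noncontextual.
\item[(b)] If $\chi(G)>n$, then for every $\varepsilon>0$ there are a finite outcome set and a nonempty open set of phenomena, each of which is quantum, is $\varepsilon$-maximally contextual, and has a faithful covariant classical causal model.
\end{enumerate}
\end{thm}

Part (a) is essentially the Bell case of~\cite{PC}, and the new content is part (b). Together they give the following.

\begin{cor}\label{cor:bell}
In a graphical scenario with $n=\max_c|c|$, faithfulness implies noncontextuality for quantum phenomena iff the scenario is a Bell scenario. The same holds for faithfulness and covariance together.
\end{cor}

For general scenarios we need two more terms. A graph is \emph{chordal} if it has no induced cycle of length at least four. A set $S\subseteq\mc{M}$ is \emph{prime} if there is no context $c\subseteq S$, empty or not, for which $G[S\setminus c]$ has two or more components.

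\begin{thm}\label{thm:general}
Consider an arbitrary scenario with $n$ slots. If it has a prime set $S$ such that $G[S]$ is neither chordal nor $n$-colourable, the conclusion of Theorem~\ref{thm:main}(b) holds. Otherwise, every quantum phenomenon with a faithful classical causal model is noncontextual.
\end{thm}

Both theorems depend on a result that involves neither causal models nor quantum theory. A \emph{dilution} of $P$ is a phenomenon
\[
p\,\varphi(P)+(1-p)N,\qquad 0<p\leq1,
\]
where $N$ is noncontextual and $\varphi$ applies a function $\varphi_m:\mc{O}\to\mc{O}'$ to the outcome of each measurement $m$. The finite set $\mc{O}'$ may be larger than $\mc{O}$.

\begin{thm}\label{thm:dilution}
Finitely many phenomena in the same scenario have a common contextual dilution iff there is a prime set on which all of them are contextual.
\end{thm}

In an ordinary Bell scenario, with at least two parties, at least two settings each, and all combinations of settings allowed, $\mc{M}$ is prime. Indeed, removing a context leaves a complete multipartite graph with no empty part. A facet inequality violated by a dilution of $P$ is also violated by $\varphi(P)$. This gives:

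\begin{cor}\label{cor:facet}
In an ordinary Bell scenario, any finitely many nonlocal no-signalling boxes can be converted into the same nonlocal box by local processing of outcomes and shared randomness. After relabelling into a suitable outcome set, they all violate one facet Bell inequality.
\end{cor}

\section{Example scenarios}\label{sec:example}

In the two best-known families the classical models can be written down directly. In this section, as is customary, only complete contexts are tested, still in all orders.

The KCBS scenario~\cite{KCBS} has five binary measurements compatible along a pentagon, so $n=2$ and $\chi(G)=3$. A qutrit gives each measurement the outcome $1$ with probability $1/\sqrt5$, and never gives it to two neighbours. The five probabilities sum to $\sqrt5$, while noncontextuality allows at most $2$. Now let $\Lambda$ mark one uniformly random slot with probability $2/\sqrt5$, and no slot otherwise. Let a slot output $1$ iff it is marked. This reproduces the quantum statistics exactly.

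Next let $\mc{M}$ be a set of rays in $\mathbb{C}^n$, $n\geq2$, whose maximal contexts are orthonormal bases. Let $U$ be the phenomenon given by the maximally mixed state. It is reproduced by always marking one uniformly random slot. This holds even for the ray sets in proofs of the KS theorem, where no assignment gives exactly one $1$ in every basis.

In both examples the DAG $\Omega\to X_i$, $\Lambda\to A_i$ is faithful. It d-separates settings from outcomes under any conditioning. Two settings are dependent given any set of other variables, since they have equal distributions and never equal values. Two outcomes are dependent too: given that some other outcomes are $0$, either can be $1$, but not both.

For rays we can say exactly what is lost without pointwise symmetry.

\begin{prop}\label{prop:rays}
In a ray scenario as above with $G$ connected, let $P$ give exactly one outcome $1$ in each basis. Then $P$ has an urn model iff it is a mixture of $U$ and a noncontextual phenomenon.
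\end{prop}

\paragraph{Proof of Proposition~\ref{prop:rays}.}
A tuple $(f_1,\dots,f_n)$ of positive probability satisfies $\sum_if_i(x_i)=1$ for every ordered basis $x$. Exchanging compatible rays $m,m'$ between slots $i,j$ gives
\[
f_i(m)-f_j(m)=f_i(m')-f_j(m').
\]
As $G$ is connected, each $f_i-f_j$ is constant on $\mc{M}$. So either all the $f_i$ coincide, or some $f_i$ is identically $1$, which forces the others to vanish. Conditional on the first case the phenomenon is noncontextual. Conditional on the second, $i$ is uniform by permutation invariance and the phenomenon is $U$. Conversely, mixing these two kinds of urn gives every such mixture.\QED

\medskip
Every faithful model yields an urn model (Section~\ref{sec:proofs}, Step~1). For these phenomena, therefore, a KS inequality follows from faithfulness exactly when the maximally mixed state satisfies it. No state-independently violated inequality does so.

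The Peres-Mermin square, the example in~\cite{PC}, behaves differently. Colouring the entry in row $r$ and column $s$ by $r+s$ modulo $3$ shows that $\chi(G)=n=3$. It counts as a Bell scenario in the above sense, and the conclusion drawn for it in~\cite{PC} needs no symmetry assumption when all orders are tested.

\section{Proof of Theorem~\ref{thm:dilution}}\label{sec:dilution}

We start with a standard gluing argument, which goes back to Vorob'ev~\cite{Vorobev}.

\begin{lem}\label{lem:prime}
A minimal set on which a phenomenon is contextual is prime.
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:prime}.}
Let $S$ be such a set for $P$. Suppose that for a context $c\subseteq S$, the set $S\setminus c$ splits into nonempty parts $S_1,S_2$ with no edge between them. Each context in $S$ lies in $S_1\cup c$ or in $S_2\cup c$. By minimality these two sets carry joint distributions $\mu_1,\mu_2$ that reproduce $P$, both with marginal $P_c$ on $c$. Then $\mu_1\mu_2/P_c$, taken to be zero where $P_c$ vanishes, reproduces $P$ on $S$. This is a contradiction.\QED

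\medskip
If a dilution of $P$ is contextual on $S$, so is $P$. Applying Lemma~\ref{lem:prime} to a common contextual dilution therefore proves the ``only if'' part of the theorem.

For the converse we may assume that $\mc{M}$ itself is prime, since outcomes outside the given prime set can be relabelled to a constant. A dilution of a dilution is a dilution, so by induction it suffices to treat two contextual phenomena $P$ and $R$. We work with unnormalised phenomena and normalise at the end. The noncontextual ones form a closed cone, generated by the deterministic phenomena $D_g$ of the assignments $g$. We write $D$ for the one in which every outcome is $0$.

\paragraph{Step 1.}
We first record three properties of the maximal contexts $c_1,\dots,c_k$.
\begin{enumerate}
\item[(i)] Each $G[\mc{M}\setminus c_j]$ is nonempty and connected.
\item[(ii)] Each measurement lies in at least two maximal contexts.
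\item[(iii)] $k\geq3$.
\end{enumerate}
Since contextual phenomena exist, $\mc{M}$ is not a context, and primality gives (i). If $m$ lay only in $c_j$, removing the context $c_j\setminus\{m\}$ would separate $m$ from $\mc{M}\setminus c_j$. This gives (ii). If $k\leq2$, then (ii) would make $\mc{M}$ a context, which gives (iii).

\paragraph{Step 2.}
We next dilute $P$ and $R$ to unnormalised phenomena $P'$ and $R'$ such that, for $\tau\geq0$,
\begin{equation}\label{eq:threshold}
P'+\tau D\text{ is noncontextual}\iff\tau\geq1\iff R'+\tau D\text{ is noncontextual}.
\end{equation}

Every element $P$ of $\mc{A}$ is an affine combination of the $D_g$~\cite{AB}. To see this, extend $P_d$ to a signed measure $\hat P_d$ on assignments by putting $0$ outside $d$, and form
\begin{equation}\label{eq:signed}
\sum_{c\in\mc{C}}\ \sum_{d\subseteq c}(-1)^{|c\setminus d|}\hat P_d .
\end{equation}
The marginal of $\hat P_d$ on a context $e$ depends only on $d\cap e$. In the marginal of~\eqref{eq:signed} on $e$, the inner sum therefore cancels unless $c\subseteq e$. The remaining terms add up to $P_e$ by M\"obius inversion.

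It follows that adding finitely many positive multiples of the $D_g$ makes $P$ noncontextual. Add them one at a time. At some stage a contextual partial sum $P_1$ becomes noncontextual on adding a multiple of a single $D_g$. Since the cone is closed, there is a least $t>0$ for which $P_1+tD_g$ is noncontextual. Let $P'$ be $P_1/t$, with the outcomes of each measurement permuted so that $g$ becomes the zero assignment. Construct $R'$ in the same way. Then~\eqref{eq:threshold} holds.

\paragraph{Step 3.}
We now attach tags to the outcomes. For $s\in\{0,1\}^k$, let $t_s(m)$ be the string $s$ with a blank in each position $j$ such that $m\in c_j$. This is modelled on the number-on-the-forehead setting of communication complexity~\cite{CFL}. For a phenomenon $F$, let $F^s$ be obtained by replacing the outcome $o$ of each $m$ with $(t_s(m),o)$.

No maximal context contains another, so the tags on $c_j$ reveal every bit of $s$ except $s_j$. In particular, $D^s$ and $D^{s\oplus e_j}$ agree on $c_j$, where $e_j$ is the $j$th unit vector. Pairing $s$ with $s\oplus e_j$ on each $c_j$ in turn gives
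\begin{equation}\label{eq:parity}
\sum_{s\text{ odd}}D^s=\sum_{s\text{ even}}D^s ,
\end{equation}
where parity refers to Hamming weight.

Using (iii), put $u=(0,\dots,0)$ and $v=(1,1,1,0,\dots,0)$. These strings have opposite parity and are not adjacent in the cube $\{0,1\}^k$. Define
\begin{equation}\label{eq:W}
W=(P')^u+(R')^v+\sum_{s\text{ odd}}D^s .
\end{equation}
By~\eqref{eq:parity} this can be written in two ways:
\begin{align*}
W&=(P')^u+\Big[(R'+D)^v+\sum_{s\text{ odd},\ s\neq v}D^s\Big]\\
&=(R')^v+\Big[(P'+D)^u+\sum_{s\text{ even},\ s\neq u}D^s\Big].
\end{align*}
Both brackets are noncontextual by~\eqref{eq:threshold}. Once normalised, $W$ is thus a dilution of both $P$ and $R$. It remains to show that it is contextual.

\paragraph{Step 4a.}
Suppose that $W$ is reproduced by a nonnegative measure on assignments, and take an assignment in its support. Its restriction to any context has positive weight in $W$. Hence two compatible measurements outside $c_j$ display the same bit in position $j$. By (i), all measurements outside $c_j$ display the same bit there. The tags of the assignment are therefore $t_s(m)$, $m\in\mc{M}$, for a unique $s$.

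Grouping the assignments by $s$ gives $W=\sum_s(N_s)^s$, with each $N_s$ noncontextual and possibly zero. Compare this with~\eqref{eq:W} on the outcomes of $c_j$ that carry the tags $t_s$. Only $s$ and $s'=s\oplus e_j$ contribute, and exactly one of them is odd. Thus
\begin{equation}\label{eq:edge}
(N_s+N_{s'})_{c_j}=
\begin{cases}
(D+P')_{c_j}&\text{if }u\in\{s,s'\},\\
(D+R')_{c_j}&\text{if }v\in\{s,s'\},\\
D_{c_j}&\text{otherwise.}
\end{cases}
\end{equation}

\paragraph{Step 4b.}
Let $s\notin\{u,v\}$. By parity, $s$ is adjacent to at most one of $u$ and $v$, so the last case of~\eqref{eq:edge} applies for all $j$ with at most one exception. By (ii) the corresponding contexts cover $\mc{M}$. Nonnegativity then forces every outcome of $N_s$ to be $0$. So $N_s=w_sD$ with $w_s\geq0$, and $w_s+w_{s'}=1$ along each edge of the cube that avoids $u$ and $v$.

The $k$-cube is $k$-connected and $k\geq3$, so it stays connected when $u$ and $v$ are removed. Hence there is a number $w\in[0,1]$ such that $w_s=w$ for all odd $s\neq v$, and $w_s=1-w$ for all even $s\neq u$.

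The neighbours of $u$ are odd and differ from $v$. The neighbours of $v$ are even and differ from $u$. The first two cases of~\eqref{eq:edge}, taken for all $j$, now give
\[
N_u=P'+(1-w)D,\qquad N_v=R'+wD .
\]
Both are noncontextual. By~\eqref{eq:threshold}, the first requires $w=0$ and the second requires $w=1$. This contradiction shows that $W$ is contextual.\QED

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}\label{sec:proofs}

Steps 1 and 2 relate faithful models to colourings. Step 3 produces a contextual quantum phenomenon with an urn model, Step 4 makes its violation almost maximal, and Step 5 makes the model faithful. Step 6 assembles the results.

\paragraph{Step 1.}
We show that a phenomenon with a faithful model has an urn model. Up to symmetrisation, this is the content of Steps 1--4 in~\cite{PC}. We give a short proof that covers arbitrary latent nodes.

Faithfulness gives $(A_i\ind\bm{X}_{\setminus i}\mid X_i)_d$ for all $i$. Let $H$ be the moral graph of $\An(\bm{X})$. For each component $K$ of $H-\bm{X}$, let $\partial K$ be the set of settings adjacent to $K$ in $H$. The distribution of $\An(\bm{X})$ is the product of the factors in~\eqref{eq:markov} belonging to its nodes. The variables of each such factor form a clique of $H$. So a factor involves either only settings, or only variables in a single $K\cup\partial K$. Given $\bm{X}=x$, the components are therefore independent, and the distribution of $K$ depends only on $x_{\partial K}$.

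We can thus sample the model conditional on $\bm{X}=x$ from random seeds that do not depend on $x$. Generate each $K$ from its own seed and $x_{\partial K}$. Then generate the nodes outside $\An(\bm{X})$ in causal order, each from its own seed and its parents.

By induction along this procedure, $A_i$ can depend on $x_j$ only if $X_j$ is joined to $A_i$, in the moral graph of $\An(\bm{X}\cup\{A_i\})$, by a path containing no other setting. The criterion of Section~\ref{sec:cms} then forces $j=i$. So $A_i=f_i(x_i)$ for functions $f_i$ determined by the seeds. Since the phenomenon does not depend on the order of the slots, any permutation of $(f_1,\dots,f_n)$ reproduces it too. A uniformly random permutation gives an urn model.

\paragraph{Step 2a.}
Suppose that $P$ has an urn model and that $\kappa:S\to\{1,\dots,n\}$ is a proper colouring of $G[S]$. Each context $c\subseteq S$ can be tested with each $m\in c$ in slot $\kappa(m)$. Hence the random assignment $m\mapsto f_{\kappa(m)}(m)$ has marginal $P_c$, and $P$ is noncontextual on $S$. Together with Step 1, this proves Theorem~\ref{thm:main}(a).

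\paragraph{Step 2b.}
Let $P^{\mathrm{col}}$ be the phenomenon whose urn holds the $n$ constant assignments $1,\dots,n$ in uniformly random order. Compatible measurements always receive different outcomes. A joint distribution on $S$ would therefore be supported on proper $n$-colourings. So $P^{\mathrm{col}}$ is contextual on every $S$ for which $G[S]$ is not $n$-colourable.

\paragraph{Step 3a.}
If $G[S]$ is not chordal, some quantum phenomenon $R$ is contextual on $S$ (see~\cite{XC}). Explicitly, let $m_1,\dots,m_\ell$ be an induced cycle with $\ell\geq4$. Take two qubits violating the CHSH inequality, with observables $\alpha_0,\alpha_1$ on the first and $\beta_0,\beta_1$ on the second. Represent $m_1,m_2,m_3$ by $\alpha_0,\beta_0,\alpha_1$, and each of $m_4,\dots,m_\ell$ by $\beta_1$. Give all other measurements a constant outcome. Compatible measurements commute because the cycle is induced. In a joint distribution on $S$, the measurements $m_4,\dots,m_\ell$ would agree with certainty, and the CHSH inequality would hold.

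\paragraph{Step 3b.}
Quantum phenomena are closed under dilution. Relabelling adds up projectors, noncontextual phenomena are realised by diagonal operators, and mixtures by direct sums. Phenomena with urn models are also closed under dilution. Relabelling acts on each $f_i$, noncontextual phenomena are realised with $f_1=\dots=f_n$, and urn models can be mixed.

Now let $S$ be prime, with $G[S]$ neither chordal nor $n$-colourable. By Theorem~\ref{thm:dilution}, $P^{\mathrm{col}}$ and $R$ have a common contextual dilution $W$. Then $W$ is quantum and has an urn model.

\paragraph{Step 4.}
Let $W^{\otimes r}$ be the phenomenon in which each measurement returns its outcomes in $r$ independent copies of $W$. The scenario and the number of slots are unchanged. This phenomenon is quantum, by taking tensor products. It has an urn model, in which slot $i$ receives the $i$th assignments of $r$ independent urns.

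The noncontextual phenomena form a compact set that does not contain $W$. So there is a $\delta>0$ such that every noncontextual $N$ has $\|N_{c_j}-W_{c_j}\|_1>\delta$ for some maximal context $c_j$. Let $E_j$ be the event that the empirical distribution of the $r$ joint outcomes on $c_j$ is within $\delta$ of $W_{c_j}$.

An assignment for $W^{\otimes r}$ is a list $g_1,\dots,g_r$ of assignments for $W$. Its empirical distributions are those of the noncontextual phenomenon $\frac1r\sum_l D_{g_l}$, so it cannot satisfy every $E_j$. By the law of large numbers, however, the probability of each $E_j$ in $W^{\otimes r}$ tends to $1$. For large $r$, the phenomenon $W'=W^{\otimes r}$ is therefore $\varepsilon$-maximally contextual.

By~\eqref{eq:signed}, the noncontextual polytope has nonempty interior in $\mc{A}$. For a small fixed $\eta>0$, let $\mc{U}$ be the set of phenomena $(1-\eta)W'+\eta N$ with $N$ in that interior. Then $\mc{U}$ is open and nonempty. Its members are quantum, are $\varepsilon$-maximally contextual, and have urn models.

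\paragraph{Step 5a.}
Definition~\ref{def:faithful} concerns all observed independences, so we must exclude accidental ones. We use the polynomial argument of Meek~\cite{Meek}.

Conditional independence of two sets implies that of each pair of their members, and two sets are d-separated iff each such pair is. It is therefore enough to consider statements $(V\ind V'\mid\bm{Z})$ about single variables $V,V'$. There are finitely many of these, and each is a system of polynomial equations on $\mc{A}$. If one phenomenon violates the statement, it holds only on a closed nowhere dense set.

In the DAG~\eqref{eq:canonical}, $A_i$ and $X_j$ with $i\neq j$ are d-separated by $\bm{Z}$ whenever
\begin{equation}\label{eq:dsep}
X_i\in\bm{Z},\quad\text{and}\quad X_l\in\bm{Z}\ \text{ for every }A_l\in\bm{Z}.
\end{equation}
Indeed, a path beginning $A_i\leftarrow X_i$ is blocked at $X_i$. Any other path begins $A_i\leftarrow\Lambda\to A_l\leftarrow X_l$. It is blocked at $A_l$ if $A_l\notin\bm{Z}$. Otherwise $X_l\in\bm{Z}$, so $l\neq j$ and the path is blocked at $X_l$.

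\paragraph{Step 5b.}
We show that every statement not covered by~\eqref{eq:dsep} is violated by some phenomenon. Fix compatible measurements $m\neq m'$, and call some nonzero outcome $1$. Let $b$ be a fair bit. In the phenomenon $N^{(1)}$, $m$ has outcome $b$. In $N^{(2)}$, $m$ has outcome $b$ and $m'$ has outcome $1-b$. All other outcomes are $0$.

Unless stated otherwise, condition the settings in $\bm{Z}$ on $*$ and the outcomes in $\bm{Z}$ on $0$. Each row below lists two events that have positive conditional probability but cannot then occur together, which rules out independence. Throughout, $i\neq j$.
\begin{center}
\small
\begin{tabular}{llll}
\hline
Pair and case & Phenomenon & Values, if in $\bm{Z}$ & Exclusive events\\
\hline
$X_i,X_j$ & $N^{(1)}$ & & $X_i=m$;\ \ $X_j=m$\\
$A_i,X_i$ & $N^{(1)}$ & & $A_i=1$;\ \ $X_i=*$\\
$A_i,A_j$ & $N^{(2)}$ & $X_i=m$, $X_j=m'$ & $A_i=1$;\ \ $A_j=1$\\
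$A_i,X_j$, with $X_i\notin\bm{Z}$ & $N^{(1)}$ & & $A_i=1$;\ \ $X_j=m$\\
$A_i,X_j$, with $X_i,A_j\in\bm{Z}$ & $N^{(2)}$ & $X_i=m$ & $A_i=0$;\ \ $X_j=m'$\\
\hline
\end{tabular}
\end{center}

One case remains: the pair $A_i,X_j$ with $X_i\in\bm{Z}$ and $A_j\notin\bm{Z}$, where $A_l\in\bm{Z}$ and $X_l\notin\bm{Z}$ for some $l\neq i,j$. Use $N^{(2)}$ and condition on $X_i=m$, so that $A_i=b$. If $X_j=m'$, the outcomes in $\bm{Z}$ are $0$ automatically, and $A_i=1$ has conditional probability $1/2$. If $X_j=*$, they are $0$ automatically when $b=1$, but not when $b=0$, because $X_l=m'$ has positive probability. The conditional probability of $A_i=1$ then exceeds $1/2$.

Removing finitely many closed nowhere dense sets from $\mc{U}$ leaves a nonempty open set. The urn models of its members are faithful and covariant. This proves the first half of Theorem~\ref{thm:general}.

\paragraph{Step 6.}
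We use Dirac's theorem~\cite{Dirac}: a chordal graph that is not complete can be disconnected by removing a clique, possibly the empty one. In a graphical scenario, a minimal contextual set is prime by Lemma~\ref{lem:prime}, and is not a clique. Its graph is therefore not chordal.

For Theorem~\ref{thm:main}(b), let $\chi(G)>n$. By Step 2b, $P^{\mathrm{col}}$ is contextual. Let $S$ be a minimal set on which it is contextual. Then $S$ is prime and $G[S]$ is not chordal. By Step 2a, $G[S]$ is not $n$-colourable. The first half of Theorem~\ref{thm:general} now applies.

For the second half of Theorem~\ref{thm:general}, suppose that a contextual quantum phenomenon has a faithful model, and let $S$ be a minimal set on which it is contextual. Then $S$ is prime, and $G[S]$ is not $n$-colourable by Steps 1 and 2a. The same state and projectors define a phenomenon on all cliques of $G[S]$, which is still contextual. Applying the first paragraph of this step to that graphical scenario, we find that $G[S]$ has an induced subgraph that is not chordal. So $G[S]$ is not chordal, and $S$ has all three properties in the theorem.\QED

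\section{Conclusion}\label{sec:conclusion}

We have determined the scenarios in which faithfulness alone forbids a classical causal explanation of quantum contextuality. Among graphical scenarios, with the number of slots used in~\cite{PC}, they are exactly the Bell scenarios. In every other one the implication fails for an open set of almost maximally contextual quantum phenomena, even if the model must treat all slots alike. This does not mean that all quantum phenomena in those scenarios have such models. Proposition~\ref{prop:rays} shows that many do not.

The difference between Bell and KS scenarios noted in~\cite{PC} is therefore substantial. The KS case of that theorem needs the exchange of slots to leave each value of the hidden variable fixed. That is an instance of measurement noncontextuality in the sense of Spekkens~\cite{Spekkens}, with the slot as the context. It may well be defended on those grounds, but it does not follow from faithfulness and invariance of the model. Likewise, a measure of fine-tuning that vanishes on faithful covariant models cannot bound the contextual fraction away from one in any graphical KS scenario.

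The assumption can be avoided by changing the experiment. By Theorem~\ref{thm:main}, in a graphical scenario $\chi(G)$ slots are necessary and sufficient for this, the extra ones being filled with trivial measurements. Alternatively, one could allow a measurement to occupy two slots of the same test and demand perfect agreement, which forces $f_1=\dots=f_n$. This adds a requirement of exact repeatability that the framework of~\cite{PC} does not make. Whether our conclusions persist in every KS scenario under imperfect repeatability is an open question.

Finally, our construction uses many outcomes. The tags in Theorem~\ref{thm:dilution} already cost a factor exponential in the number of maximal contexts. It would be interesting to know the least number of outcomes needed for a common dilution, and which compatibility graphs admit a faithful classical explanation of some quantum contextuality with binary measurements only.

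\end{document}
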